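\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp Majorization for Changes in Functions of Ritz Values,\\
Singular Values, and Angles Between Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knyazev and Argentati bounded the change in the Ritz values of a Hermitian
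operator $A$, in the sense of weak majorization, by the spread of its spectrum
times the sines of the principal angles $\theta_1\ge\theta_2\ge\cdots$ between
two trial subspaces of equal dimension. We prove a sharp nonlinear form of
their theorem. Let $A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and
let $f'=q^{-1/2}$, where $q$ is nonzero, nonnegative, nondecreasing and
operator convex on $[0,\infty)$. Then the absolute change in $f$ of the Ritz
values is weakly majorized by the vector whose $i$th entry is the largest such
change for the matrix $\diag(\lambda_{n+1-i},\lambda_i)$ and two lines at the
angle $\theta_i$. The resulting bound on the total change is attained for every
$A$ and every possible vector of angles. For $f(z)=z^p/p$, with $p=0$ read as
the logarithm, the statement holds if and only if $0\le p\le1/2$ or $p=1$.

The case $p=1$ is the spectral spread bound conjectured by Knyazev and
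Argentati for arbitrary trial subspaces. The case $p=1/2$ is stronger. For any
operator with singular values $s_1\ge\dots\ge s_n$, it bounds the change in the
singular values of the restrictions to the two subspaces by
$(s_i-s_{n+1-i})\sin\theta_i$, and it improves the known majorization bounds
for sines and cosines of principal angles. The case $p=0$ bounds relative
changes. The proof uses an exchange theorem: in a complex space of at least
twice their dimension, the Ritz values of two subspaces can be paired so that
any set of pairs can be swapped without changing the angles.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A42, 15A60, 65F35, 14P05.

\section{Introduction}

For nonnegative vectors, the weak majorization $x\prec_w y$ says that, for
every $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$.
One such relation compares $x$ and $y$ in all symmetric gauge norms. We use it
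to measure how far Ritz values can move when the trial subspace moves.

Let $A$ be a Hermitian operator with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$ on an $n$-dimensional inner product space
$\HH$. For a subspace $\X$ with orthogonal projector $P_\X$, put
$A_\X=P_\X A|_\X$. The vector $\Lambda(A_\X)$ of its eigenvalues, in
nonincreasing order, is the vector of Ritz values. Let $\dim\X=\dim\Y=m$, and
let $\Theta(\X,\Y)=[\theta_1,\dots,\theta_m]$ be the principal angles, also in
\emph{nonincreasing} order. Only the first $r=\min\{m,n-m\}$ of them can be
nonzero. The main theorem of Knyazev and Argentati \cite[Sect.~4]{KA06} is
\begin{equation}\label{e.KA}
|\Lambda(A_\X)-\Lambda(A_\Y)|\prec_w(\lambda_1-\lambda_n)\sin\Theta(\X,\Y).
\end{equation}
They also proved \cite[Sect.~3]{KA06} that the absolute changes in the sines
and in the cosines of the angles with a third subspace are weakly majorized by
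$\sin\Theta(\X,\Y)$. Later they conjectured \cite[Conj.~2.1]{KA10} that
\begin{equation}\label{e.conj}
|\Lambda(A_\X)-\Lambda(A_\Y)|\prec_w
\big[(\lambda_i-\lambda_{n+1-i})\sin\theta_i\big]_{i=1}^r .
\end{equation}
Massey, Stojanoff and Z\'arate \cite[Th.~3.4]{MSZ21} proved \eqref{e.conj}
with $\theta_i$ in place of $\sin\theta_i$. Multiplicative and relative
majorization bounds are given in \cite[Ths.~2.3 and 2.5]{KA10} for the case
where one subspace is invariant and belongs to extreme eigenvalues. Bounds
that involve residuals are in \cite{ZK17,MSZ20}. The conjecture in \cite{KA10}
has a second part, quadratic in the sines, for an invariant subspace; we do
not treat that part.

The difference of two Ritz values is often not the quantity of interest. For
singular values one needs the difference of square roots, and for relative
accuracy the difference of logarithms. So let $f$ be a smooth increasing
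function on $(0,\infty)$, and consider first two lines at an angle $\theta$ in
a plane where $A=\diag(a,b)$, $0<a\le b$. The largest possible change in $f$
of the Rayleigh quotient is
\begin{equation}\label{e.omega}
\omega(a,b,\theta)=\max_{0\le\phi\le\pi/2-\theta}
\big\{f(\rho(\phi+\theta))-f(\rho(\phi))\big\},\qquad
\rho(\phi)=a\cos^2\phi+b\sin^2\phi .
\end{equation}
Our main result, Theorem~\ref{t.main}, says that this planar problem governs
all dimensions:
\begin{equation}\label{e.main}
|f(\Lambda(A_\X))-f(\Lambda(A_\Y))|\prec_w
\big[\omega(\lambda_{n+1-i},\lambda_i,\theta_i)\big]_{i=1}^r ,
\end{equation}
provided that $A$ is positive definite and $1/(f')^2$ is nondecreasing and
operator convex on $[0,\infty)$. The sum of the entries on the right is the
exact maximum of the total change, for every such $A$ and all possible angles.
Some restriction on $f$ is necessary. Among the powers $z^p/p$, with the
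logarithm at $p=0$, the bound \eqref{e.main} holds exactly for
$p\in[0,1/2]\cup\{1\}$; see Theorem~\ref{t.powers}.

The simplest case, $f(z)=z$, is \eqref{e.conj}. The square root gives
\begin{equation}\label{e.sv}
|S(B|_\X)-S(B|_\Y)|\prec_w\big[(s_i-s_{n+1-i})\sin\theta_i\big]_{i=1}^r
\end{equation}
for any linear map $B$ on $\HH$ with singular values $S(B)=[s_1,\dots,s_n]$.
This one inequality contains \eqref{e.KA}, \eqref{e.conj}, and the sine and
cosine bounds of \cite{KA06}. The logarithm gives, for positive definite $A$
and with entrywise operations,
\begin{equation}\label{e.rel}
\frac{|\Lambda(A_\X)-\Lambda(A_\Y)|}{\sqrt{\Lambda(A_\X)\Lambda(A_\Y)}}
\prec_w\bigg[\frac{\lambda_i-\lambda_{n+1-i}}
{\sqrt{\lambda_i\lambda_{n+1-i}}}\,\sin\theta_i\bigg]_{i=1}^r ,
\end{equation}
where neither subspace has to be invariant.

The proof has two main parts. The first removes the absolute values.
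Theorem~\ref{t.exchange} shows that Ritz values can be exchanged between the
two subspaces while the angles stay fixed, so that all of them may be assumed
to move in one direction. It is an analog, for prescribed angles, of the
inequality of Lam, Postnikov and Pylyavskyy \cite[Th.~5]{LPP07} for the
entrywise maximum and minimum of two partitions. Its pairing plays the role of
the matchings of Rhoades and Skandera \cite{RS05}. Our proof adapts the known
construction of determinantal representations from line bundles and trace
forms on a real curve; see Vinnikov \cite{V93} and Hanselka \cite{H14}.

The second part bounds $\tr f(A_\X)-\tr f(A_\Y)$ by showing that a maximizer
of a penalized problem splits into planar problems. Reductions of this kind go
back to Bloomfield and Watson \cite{BW75} and Knott \cite{K75}. Here the
splitting is obtained from a maximum principle on a Riemann surface.

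Section~\ref{s.prelim} collects known facts and studies the function
$\omega$. Section~\ref{s.exchange} proves the exchange theorem, and
Section~\ref{s.trace} the trace bound. Section~\ref{s.main} combines them and
determines the valid powers. Section~\ref{s.appl} gives the applications.

\section{Definitions and Preliminaries}\label{s.prelim}

We take $\HH$ to be complex. All the inequalities hold in real spaces too, by
complexification. Nonnegative vectors of different lengths are compared after
appending zeros.

\subsection{Two Known Lemmas}

Besides the min-max principle and Cauchy's interlacing theorem, we need the
lemma behind Wielandt's minimax principle and a rearrangement inequality.

\begin{lemma}[{\cite[Sect.~III.3]{B97}}]\label{l.wielandt}
Let $1\le i_1<\dots<i_k\le m$. Let
$\mathcal V_1\subset\dots\subset\mathcal V_k$ and
$\mathcal W_1\supset\dots\supset\mathcal W_k$ be subspaces of an
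$m$-dimensional space, with $\dim\mathcal V_j=i_j$ and
$\dim\mathcal W_j=m-i_j+1$. Then some $k$-dimensional subspace has a basis
$v_j\in\mathcal V_j$ and also a basis $w_j\in\mathcal W_j$, $j=1,\dots,k$.
\end{lemma}

A function on a product of intervals is \emph{supermodular} if its increment
in each variable is nondecreasing in each of the other variables.

\begin{lemma}[Lorentz \cite{L53}]\label{l.lorentz}
If $F$ is continuous and supermodular, then $\sum_k F(x_k,y_k,z_k)$ does not
decrease when each of the three sequences is sorted in nonincreasing order.
\end{lemma}

\subsection{Admissible Functions}

We call $f:(0,\infty)\to\mathbb R$ \emph{admissible} if $f'=1/h$, where
$h=\sqrt q$ and
\begin{equation}\label{e.q}
q(z)=q_0+q_1z+q_2z^2+\int_{(0,\infty)}\frac{z^2}{z+s}\,d\nu(s)\not\equiv0 .
\end{equation}
Here $q_0,q_1,q_2\ge0$, and $\nu$ is a nonnegative measure with
$\int(1+s)^{-1}d\nu<\infty$. By Loewner's theorem applied to $(q(z)-q(0))/z$,
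these $q$ are the nonzero, nonnegative, nondecreasing operator convex
functions on $[0,\infty)$; see \cite[Ch.~V]{B97}. We use only \eqref{e.q}
itself. It shows that on $(0,\infty)$
\begin{equation}\label{e.h}
q\text{ is positive and convex},\quad h\text{ is nondecreasing},\quad
h(z)/z\text{ is nonincreasing}.
\end{equation}

Put $f_p(z)=z^p/p$ and $f_0=\log$, so that $q(z)=z^{2-2p}$. Clearly $f_0$,
$f_{1/2}$ and $f_1$ are admissible. So is $f_p$ for $0<p<1/2$, because
$\int_0^\infty z^2(z+s)^{-1}s^{-2p}\,ds$ is a positive multiple of $z^{2-2p}$.

\subsection{The Planar Problem}

If $A=\diag(a,b)$ and a unit vector $x$ makes the angle $\phi$ with the first
axis, then $(x,Ax)=\rho(\phi)$. By the triangle inequality for angles, unit
vectors $x,y$ at the angle $\theta$ therefore satisfy
\begin{equation}\label{e.plane}
|f((x,Ax))-f((y,Ay))|\le\omega(a,b,\theta),
\end{equation}
and equality is attained by real vectors. The function $\omega$ is continuous,
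and it vanishes if $a=b$ or $\theta=0$.

\begin{lemma}\label{l.omega}
Let $f$ be admissible.
\begin{itemize}
\item[(i)] For $a<b$ and $0<\theta<\pi/2$, the derivative $\omega_\theta$ is
continuous, positive, and nondecreasing in $-a$ and in $b$. For fixed $a,b$ it
is bounded, and $\omega_\theta\tan\theta$ is strictly increasing in $\theta$.
\item[(ii)] The function $\omega$ is nondecreasing in each of $-a,b,\theta$.
For every $\mu>0$, it is supermodular in these three variables on the set
where $a\le\mu\le b$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a<b$ and $0<\theta<\pi/2$; the boundary cases in (ii) follow by
continuity. The number $\omega$ is the largest integral, over an interval of
length $\theta$, of
\[
g(\phi)=\frac{(b-a)\sin2\phi}{h(\rho(\phi))}
=2\sqrt{\frac{(\rho-a)(b-\rho)}{q(\rho)}} .
\]
Since $(z-a)(b-z)-\kappa^2q(z)$ is strictly concave for every $\kappa$, the
function $g$ strictly increases from $0$ and then strictly decreases to $0$.
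Hence the optimal interval $[\phi,\phi+\theta]$ is unique and is a level set
$\{g\ge2\kappa\}$ with $\kappa>0$. It depends continuously on the parameters
and grows at both ends with $\theta$. We may thus differentiate
\eqref{e.omega} with the optimal $\phi$ held fixed. This gives
$\omega_\theta=2\kappa$.

By \eqref{e.h}, $g$ is pointwise nondecreasing in $-a$. It is also
nondecreasing in $b$, because both $(b-a)/\rho$ and $\rho/h(\rho)$ are. So
$\omega$ and $\kappa$ are nondecreasing in $-a$ and $b$. Put
$\alpha=\rho(\phi+\theta)$ and $\beta=\rho(\phi)$. From
$g(\phi)=g(\phi+\theta)=2\kappa$ we get
$\kappa(h(\alpha)+h(\beta))=(b-a)\sin(2\phi+\theta)\cos\theta$, whereas
$\alpha-\beta=(b-a)\sin(2\phi+\theta)\sin\theta$. Thus
\[
\kappa\tan\theta=\frac{\alpha-\beta}{h(\alpha)+h(\beta)} .
\]
By \eqref{e.h} this quotient strictly increases with $\alpha$ and with
$-\beta$. This proves (i).

It remains to show that $\omega_b$ is nonincreasing in $a$. We have
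\begin{equation}\label{e.omegab}
\omega_b=\frac{\sin^2(\phi+\theta)}{h(\alpha)}-\frac{\sin^2\phi}{h(\beta)}
=\frac{\kappa\sin\theta}{\sqrt{(b-\alpha)(b-\beta)}}
=\frac{\sin\theta}{\sqrt{\ell(b)}},
\end{equation}
where $\ell(z)=\kappa^{-2}\{(z-a)(b-z)+(z-\alpha)(z-\beta)\}$ is the affine
function that agrees with $q$ at $\alpha$ and $\beta$. By convexity, $\ell(b)$
is nondecreasing in $\alpha$ and in $\beta$. So it suffices to show that
$\alpha$ and $\beta$ increase with $a$.

Increase $a$ slightly, and at first lower $\phi$ so that $\alpha$ stays fixed.
Then $\beta$ increases, because
$b-\beta=(b-\alpha)\cos^2\phi/\cos^2(\phi+\theta)$. The ratio
\[
\frac{g(\phi+\theta)}{g(\phi)}
=(\cos2\theta+\sin2\theta\cot2\phi)\,\frac{h(\beta)}{h(\alpha)}
\]
rises above $1$. The new optimal interval therefore lies further to the right,
and moving to it increases both $\alpha$ and $\beta$.
\end{proof}

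If $q$ is affine, then $\ell=q$, and integration of \eqref{e.omegab} gives
\begin{equation}\label{e.affine}
\omega(a,b,\theta)=(f(b)-f(a))\sin\theta .
\end{equation}
This covers $f(z)=z$ and $f(z)=\sqrt z$. For $f=\log$, the number $e^\omega$
is the largest eigenvalue of $A^{-1}U^*AU$, where $U$ is the rotation by
$\theta$. This matrix has determinant $1$ and trace
$2+(b-a)^2\sin^2\theta/(ab)$, so
\begin{equation}\label{e.log}
2\sinh\frac{\omega(a,b,\theta)}2=\frac{b-a}{\sqrt{ab}}\,\sin\theta .
\end{equation}

\section{Exchanging Ritz Values Between Subspaces}\label{s.exchange}

In this section $A$ is any Hermitian operator.

\begin{theorem}\label{t.exchange}
Let $\HH$ be complex, $\dim\X=\dim\Y=m$, and $n\ge2m$. Put
$\alpha=\Lambda(A_\X)$ and $\beta=\Lambda(A_\Y)$. There is a permutation
$\tau$ with the following property. For every $J\subset\{1,\dots,m\}$, there
are $m$-dimensional subspaces $\X',\Y'$ with $\Theta(\X',\Y')=\Theta(\X,\Y)$
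whose Ritz values arise from $\alpha$ and $\beta$ by exchanging $\alpha_j$
with $\beta_{\tau(j)}$ for all $j\in J$. In particular, one such pair
satisfies, entrywise,
\begin{equation}\label{e.maxmin}
\Lambda(A_{\X'})\ge\max\{\alpha,\beta\},\qquad
\Lambda(A_{\Y'})\le\min\{\alpha,\beta\}.
\end{equation}
\end{theorem}

\begin{proof}
The last claim follows from the first with
$J=\{j:\alpha_j<\beta_{\tau(j)}\}$, since sorting preserves entrywise
inequalities. By compressing $A$ we may assume that $n=2m$. By compactness it
suffices to treat a dense set of triples $(A,\X,\Y)$.

\emph{Step 1: a curve.} Let $X,Y$ be matrices whose columns are orthonormal
bases of $\X,\Y$, and put
\[
A_X=X^*AX,\qquad A_Y=Y^*AY,\qquad C=X^*Y,\qquad E=X^*AY .
\]
Any four matrices with $A_X,A_Y$ Hermitian and $\|C\|<1$ arise in this way,
from a triple that can be chosen to depend continuously on them. Put
$H=z-A_X$, $K=z-A_Y$, $B=zC-E$, $B^\sharp=zC^*-E^*$, and
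\[
\Delta(z,\eta)=\det\begin{bmatrix}H&B\\ \eta B^\sharp&K\end{bmatrix}.
\]
This is a real polynomial. The roots of $\Delta(z,1)$ are the eigenvalues of
$A$, and the coefficient of $z^{2m}$ is $\det(I-\eta C^*C)$. So $\Delta$
determines the spectrum of $A$ and the angles. Also
$\Delta(z,0)=\det H\det K$, and the coefficient of $\eta^m$ is
$\pm\det B\det B^\sharp$.

For generic data, $\det H\det K$ and $\det B\det B^\sharp$ each have $2m$
simple roots, $\det(I-\eta C^*C)$ has $m$ simple roots, and the curve
$\CC=\{\Delta=0\}\subset\mathbb P^1\times\mathbb P^1$ is smooth. To see this,
regard $A_X,A_Y,C,E,C^*,E^*$ as six independent complex matrices. The
conditions on the roots define a nonempty Zariski open set, and they give
smoothness on the lines $\eta=0$, $\eta=\infty$ and $z=\infty$. Off these
lines the block matrix is a surjective affine function of the data. By the
Bertini--Sard theorem, for data in a nonempty Zariski open set it is
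transversal, as a function of $(z,\eta)$, to each manifold of matrices of
fixed rank. It then has corank at most one, since corank two has codimension
four, and $d\Delta\ne0$ on the curve. Finally, our data fill an open subset of
a real form of the complex parameter space, so the generic data are dense in
it.

From now on the data are generic. The curve $\CC$ is smooth of bidegree
$(2m,m)$, hence connected, and conjugation $P\mapsto\bar P$ acts on it. The
function $z$ has $m$ simple poles. They are real, $\eta>1$ at each of them,
and we denote their sum by $N$. Moreover,
\[
\dv\eta=D_X+D_Y-Z-\bar Z ,
\]
where $D_X$ consists of the points $(\alpha_j,0)$, $D_Y$ of the points
$(\beta_j,0)$, and $Z$ of the $m$ points with $\eta=\infty$ and $\det B=0$.
The points of $Z$ are not real, as a real root of $\det B\det B^\sharp$ would
be multiple.

For a scalar or vector meromorphic function $u$ write
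$u^\sharp(P)=u(\bar P)^*$. We say that a real meromorphic differential
$\sigma$ \emph{marks} a set $D$ of $m$ zeros of $\eta$ if the real points
where $\sigma$ has odd order are exactly those of $D$ and $N$, and
$\sigma/dz>0$ at all real points with large positive $z$.

\emph{Step 2: a differential that marks $D_X$.} Let $\xi=(u,v)$ be a nonzero
meromorphic null vector on $\CC$ of
$S=\left[\begin{smallmatrix}H&B\\B^\sharp&K/\eta\end{smallmatrix}\right]$.
Then $\xi^\sharp S=0$ as well, which gives $u^\sharp Hu=v^\sharp Kv/\eta$ and
$\xi^\sharp(dS)\xi=0$. Hence we may define
\begin{equation}\label{e.sigma}
\sigma=\frac{dz}{u^\sharp Hu}=\frac{d\eta}{\eta\,e},\qquad
e=u^\sharp u+u^\sharp Cv+v^\sharp C^*u+v^\sharp v/\eta .
\end{equation}
Multiplying $\xi$ by a function $k$ divides $\sigma$ by $k^\sharp k$, which
does not affect its sign on the real curve. So near any real point we may take
$\xi$ holomorphic and nonzero.

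At a point of $N$ we have $u\ne0$ and $u^\sharp Hu\sim z\|u\|^2$. Thus
$u^\sharp Hu\not\equiv0$, and $\sigma$ has odd order and the required sign
there. At a real point with $z\ne\infty$ and $\eta\ne0$, the gradient of
$\det S$ is a nonzero multiple of $(e,\,-u^\sharp Hu/\eta)$. So either
$u^\sharp Hu\ne0$ and $z$ is a local coordinate, or $e\ne0$ and $\eta$ is one.
In both cases $\sigma$ has order zero. Near $D_X$ we have
$v=-\eta K^{-1}B^\sharp u$, and near $D_Y$ we have $u=-H^{-1}Bv$. Therefore
\begin{equation}\label{e.ends}
\sigma\sim\frac{d\eta}{\|u\|^2\,\eta}\quad\text{at }D_X,\qquad
\sigma\sim\frac{d\eta}{\|v\|^2}\quad\text{at }D_Y .
\end{equation}
So $\sigma$ marks $D_X$.

\emph{Step 3: the pairing.} The real points with $\eta\le0$ form a compact
subset of $\mathbb R^2$. It consists of $m$ disjoint arcs, whose ends are the
zeros of $\eta$, and possibly some ovals. The sign of $\sigma$ orients each
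arc. By \eqref{e.ends}, this orientation points away from an end in $D_X$ and
toward an end in $D_Y$. Hence each arc joins a point $(\alpha_j,0)$ to a point
$(\beta_{\tau(j)},0)$, and this defines $\tau$.

Given $J$, put $e_J(z)=\prod_{j\in J}(z-\alpha_j)(z-\beta_{\tau(j)})$. The
function $\eta^2+e_J^2$ is $O(|\eta|)$ on the arcs selected by $J$, and it is
bounded away from zero on the rest of $\{\eta\le0\}$. By the Weierstrass
theorem, there is a real polynomial $k(z,\eta)$ that is as small as we wish on
the first of these two disjoint compact sets and as large as we wish on the
second. Then $\eta+(\eta^2+e_J^2)k^2$ is negative inside the selected arcs and
positive at all finite real points off them. Its product with $\sigma$ marks
the set $D$ obtained from $D_X$ by the exchanges prescribed by $J$.

\emph{Step 4: realizing a marked set.} Now let $\sigma$ mark $D$, and let $D'$
consist of the other zeros of $\eta$. We can write
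\[
\dv\sigma=D-3N+G+\bar G,\qquad \deg G=\operatorname{genus}(\CC)-1+m ,
\]
for some divisor $G$. By the Riemann--Roch theorem, the space $U$ of
meromorphic functions $x$ with $\dv x\ge-G$ has dimension at least $m$. Put
\[
\langle x,y\rangle=\Tr\,(x^\sharp y\,\sigma/dz),
\]
where $\Tr$ is the sum over a fiber of $z$. If the differential
$x^\sharp y\sigma$ has poles only on $N$, of order at most three, then
$\langle x,y\rangle$ is a polynomial in $z$ of degree at most one. This is the
case for $x,y\in U$. The form is Hermitian for real $z$. For large real $|z|$
the fiber is real, and $\langle x,x\rangle$ has the sign of $z$ if $x\ne0$. So
the coefficient of $z$ is positive definite, and in a suitable basis of $U$
the form has the matrix $H'=z-A_X'$ with $A_X'$ Hermitian. A sum over $m$
points has rank at most $m$, so $\dim U=m$.

Let $P\in D$, and let $F$ be the divisor of zeros of $z-z(P)$. The requirement
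$\dv y\ge-G+F-P$ imposes $m-1$ linear conditions on $U$, so some $y\ne0$ meets
it. For every $x\in U$, the differential $x^\sharp y\sigma/(z-z(P))$ has no
poles off $N$, and so $\langle x,y\rangle$ vanishes at $z(P)$. Thus the
eigenvalues of $A_X'$ are the $m$ distinct numbers $z(P)$, $P\in D$.

The differential $\eta\sigma$ marks $D'$, with $G'=G+D-Z$ in place of $G$. In
the same way we get a space $U'$ with a basis in which
$\langle x,\eta y\rangle$ has the matrix $K'=z-A_Y'$, where $A'_Y$ is
Hermitian with eigenvalues $z(P)$, $P\in D'$. For $x\in U$ and $y\in U'$ we
have $\dv(x^\sharp y\sigma)\ge Z-3N$. So on $U\times U'$ the form
$\langle x,y\rangle$ has a matrix $B'=zC'-E'$.

Fix a generic fiber of $z$. Let $\Phi,\Psi$ be the matrices of values of the
two bases on it, with rows indexed by its points. Let
$\tilde\Phi,\tilde\Psi$ be the transposed matrices of values of their images
under $\sharp$. Let $\Sigma$ and $\Upsilon$ be the diagonal matrices of values
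of $\sigma/dz$ and $\eta$. Then
\[
H'=\tilde\Phi\Sigma\Phi,\qquad K'=\tilde\Psi\Sigma\Upsilon\Psi,\qquad
B'=\tilde\Phi\Sigma\Psi,\qquad (B')^\sharp=\tilde\Psi\Sigma\Phi ,
\]
and hence $(H')^{-1}B'(K')^{-1}(B')^\sharp=\Phi^{-1}\Upsilon^{-1}\Phi$. The
polynomial $\Delta'$ built from $A_X',A_Y',C',E'$ therefore has the same roots
in $\eta$ as $\Delta$ for generic $z$. It also agrees with $\Delta$ at
$\eta=0$, so $\Delta'=\Delta$. In particular $\|C'\|<1$, and the new matrices
come from a triple $(A',\X',\Y')$ with the same spectrum and the same angles
as $(A,\X,\Y)$. A unitary map that carries $A'$ to $A$ completes the proof.
\end{proof}

\section{Changes in the Trace}\label{s.trace}

We first show that certain matrix equations force commutativity. They will
appear in Theorem~\ref{t.trace} as the conditions for a maximum.

\begin{lemma}\label{l.split}
Let $q$ be given by \eqref{e.q} with $\nu$ of finite support. Let $A_X,A_Y$ be
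positive definite $m\times m$ matrices, and put $V=h(A_X)$, $V'=h(A_Y)$. Let
$C=\diag(c_k)$ and $T=\diag(t_k)$, where $c_k=\cos\vartheta_k$,
$t_k=t(\vartheta_k)$, $0\le\vartheta_k<\pi/2$, and $t$ is a strictly
increasing function with $t(0)=0$. If
\begin{equation}\label{e.crit}
(A_X-VT)\,C=C\,(A_Y+TV'),
\end{equation}
then $A_X$, $A_Y$ and $C$ commute with each other.
\end{lemma}

\begin{proof}
\emph{Step 1: two commuting matrix polynomials.} For $\zeta\in\mathbb C$ put
\[
M=A_X+T(\zeta-V),\quad M'=A_Y+T(\zeta+V'),\quad
R=C^{-1}(\zeta-V),\quad R'=C^{-1}(\zeta+V').
\]
Equation \eqref{e.crit} and its adjoint say that $(A_X+(\zeta-V)T)C=CM'$ and
$(A_Y+(\zeta+V')T)C=CM$. Hence $RM=M'R$ and $R'M'=MR'$, so $M$ commutes with
$W=R'R$. For real $\zeta$, define a positive definite matrix by
\[
\Gamma=V-\zeta\quad(\zeta\le0),\qquad
\Gamma=C(\zeta+V')^{-1}C\quad(\zeta>0).
\]
Direct multiplication shows that $\Gamma M$ and $\Gamma W$ are Hermitian. So
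$M$ and $W$ are self-adjoint in the inner product given by $\Gamma$. The
condition number of $\Gamma$ is bounded uniformly in $\zeta\in\mathbb R$.

Let $(z,w)$ be a joint eigenvalue of $(M,W)$ with eigenvector $u$, and put
$v=Ru$. Then
\begin{equation}\label{e.uv}
\begin{aligned}
(\zeta-V)u&=Cv, &\qquad (z-A_X)u&=TCv,\\
(\zeta+V')v&=wCu, & (z-A_Y)v&=wTCu .
\end{aligned}
\end{equation}
We draw two conclusions:
\begin{align}
&w=0\ \text{ implies }\ z>0\text{ and }\zeta^2=q(z);\label{e.w0}\\
&z\le0\text{ and }\zeta\in\mathbb R\ \text{ imply }\ w>0\text{ and }
\zeta<-\sqrt{q(0)}.\label{e.zneg}
\end{align}
For \eqref{e.w0}, use the first line of \eqref{e.uv} if $v=0$, and the second
line otherwise. For \eqref{e.zneg}, note that $u^*TCv=u^*(z-A_X)u<0$. So
$v\ne0$, $Tu\ne0$, and $w\,v^*TCu=v^*(z-A_Y)v<0$, which gives $w>0$. Next,
$v^*(\zeta+V')(z-A_Y)v=w^2u^*CTCu>0$. The matrix $z-A_Y$ is negative definite
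and commutes with $V'$, so $\zeta+V'$ has a negative eigenvalue. Since
$V'\ge\sqrt{q(0)}$, \eqref{e.zneg} follows.

\emph{Step 2: the Riemann surface of an eigenvalue.} We claim that every
eigenvalue $z$ of $M$ is an affine function of $\zeta$. Regard a joint
eigenvalue $(z,w)$ as a pair of algebraic functions of $\zeta$. We may assume
that $z$ is not constant. Let $\RR$ be the compact Riemann surface of the
field $\mathbb C(\zeta,z,w)$.

Both $z$ and $w$ are real wherever $\zeta$ is real. Hence their Puiseux series
at real or infinite $\zeta$ contain only integer powers, and $\zeta$ is
unramified over $\mathbb R\cup\{\infty\}$. By reflection, $\RR$ is the double
of the bordered surface $\RR_+=\{\im\zeta>0\}$, which is therefore connected.
The functions $z$ and $w$ are finite where $\zeta$ is. Since $M/\zeta\to T$
and $W/\zeta^2\to C^{-2}$, each pole of $\zeta$ has an index $l$ such that
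\begin{equation}\label{e.inf}
z=t_l\zeta+O(1),\qquad w=c_l^{-2}\zeta^2+O(\zeta).
\end{equation}

We use Lindel\"of's maximum principle: a harmonic function on $\RR_+$ that is
bounded below, and has nonnegative boundary values except at finitely many
points, is nonnegative. Call a meromorphic function on $\RR$ a \emph{Pick
function} if it is real on $\partial\RR_+$ and has nonnegative imaginary part
on $\RR_+$. A nonconstant Pick function is real only on $\partial\RR_+$, has
only simple zeros and poles, and increases along $\partial\RR_+$ in the
direction in which $\zeta$ does.

By \eqref{e.inf} and the maximum principle, $z$ is a Pick function. So is
$w/\zeta$, because $W(0)=-C^{-1}V'C^{-1}V$ has negative eigenvalues. In
particular the zeros of $w$ are simple. At a pole of $\zeta$ with $t_l=0$, the
value of $z$ is finite. It is also positive, since $z$ increases with $\zeta$
and is positive for $\zeta>0$ by \eqref{e.zneg}.

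As $q$ is rational,
\[
\chi=\frac{\zeta^2-q(z)}{w}
\]
is meromorphic on $\RR$. By \eqref{e.w0} it is regular at the zeros of $w$. At
a pole of $\zeta$ it takes the value $\gamma_l=c_l^2(1-q_2t_l^2)$. Its only
poles are thus the points where $z=-s$ for an atom $s$ of $\nu$. There
$\chi=-c/(z+s)+O(1)$ with $c>0$, by \eqref{e.zneg}. So $\chi$ is a Pick
function. By \eqref{e.zneg} it is positive where $z=0$. It does not decrease
along a boundary arc on which $z$ runs from $0$ to $+\infty$, so it is
positive on all such arcs, including their ends. In particular $\gamma_l>0$ at
every pole of $\zeta$. For two such poles, $t_l<t_k$ implies $c_l>c_k$ and
hence $\gamma_l>\gamma_k$.

\emph{Step 3: comparison with an asymptote.} Fix a pole $Q$ of $z$, with index
$k$. There $t_k>0$ and $z=t_k\zeta+z_0+O(1/\zeta)$. Let $v_0$ be a limit at
$Q$ of the vectors $v/\|v\|$. From $M'v=zv$ we get $Tv_0=t_kv_0$ and
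$(z-t_k\zeta)v_0^*v=v_0^*(A_Y+t_kV')v$. Hence $z_0>0$. Put
\[
\zeta_0=\frac{z-z_0}{t_k},\qquad
\mathcal E=\{x<0:(x-z_0)^2<t_k^2\,q(x)\},\qquad
\varphi(z)=\int_{\mathcal E}\frac{dx}{x-z}.
\]
The set $\mathcal E$ is a finite union of intervals, and it is bounded because
$q_2t_k^2<1$. So $\varphi$ is holomorphic at infinity, $\varphi(\infty)=0$,
and $\varphi\le0$ on $(0,\infty)$. On $\RR_+$ consider the holomorphic
function
\[
F=(\zeta-\zeta_0)\big(\log\chi-\log\gamma_k-\varphi(z)\big),\qquad
0\le\arg\chi\le\pi .
\]
On the part of the boundary where $z>0$, it is real. Where $z<0$ we have
$w>0$, so that, apart from finitely many points,
\[
\im F=\pi(\zeta-\zeta_0)
\big(\mathbf 1_{\{\zeta^2<q(z)\}}-\mathbf 1_{\{\zeta_0^2<q(z)\}}\big)\ge0 .
\]
The inequality holds because $\zeta$ and $\zeta_0$ are both negative there.

Near the logarithmic singularities of the second factor of $F$, the first
factor is holomorphic and real on the boundary, so $\im F$ is bounded. At a
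pole $P$ of $\zeta$ with index $l$,
\begin{equation}\label{e.coef}
F=\Big(1-\frac{t_l}{t_k}\Big)
\Big(\log\frac{\gamma_l}{\gamma_k}-\varphi(z(P))\Big)\,\zeta+O(1).
\end{equation}
Here $\varphi(z(P))=0$ if $t_l>0$, and $\varphi(z(P))\le0$ if $t_l=0$. By the
end of Step~2, the coefficient of $\zeta$ is nonnegative, and it is positive
unless $t_l=t_k$. The maximum principle now gives $\im F\ge0$ on $\RR_+$.

Both factors of $F$ are holomorphic at $Q$ and vanish there. A nonzero
function with a multiple zero cannot map a half-disc centered at that zero
into the closed upper half-plane. Hence $F\equiv0$. By \eqref{e.coef},
$t_l=t_k$ at every pole of $\zeta$. So $\zeta-\zeta_0$ has no poles on $\RR$
and is constant, which proves the claim.

\emph{Step 4: commutativity.} Let $z_j(\zeta)$ be the distinct real affine
functions that are eigenvalues of $M$. For all but finitely many real $\zeta$,
the matrices $\Pi_j=\prod_{i\ne j}(M-z_i)/(z_j-z_i)$ are the spectral
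projectors of $M$, and they are orthogonal for $\Gamma$. They are rational in
$\zeta$, have no nonreal poles, and are uniformly bounded on $\mathbb R$. So
they are constant. The identity $(V-\zeta)\Pi_j=\Pi_j^*(V-\zeta)$ for
$\zeta\le0$ then shows that they are Hermitian and commute with $V$.

Since $M=\sum z_j\Pi_j$, both $T$ and $A_X-TV$ are linear combinations of the
$\Pi_j$. Hence $T$ commutes with $V$ and $A_X$, and so does $C$, which is a
function of $T$. Now \eqref{e.crit} reads $A_Y+TV'=A_X-TV$. The right side is
Hermitian and commutes with $T$, so $T$ commutes with $V'$ and $A_Y$. On each
eigenspace of $T$ we have $A_Y+t_kh(A_Y)=A_X-t_kh(A_X)$. As $x+t_kh(x)$ is
strictly increasing, $A_Y$ is a function of $A_X$ on that eigenspace.
\end{proof}

\begin{theorem}\label{t.trace}
Let $f$ be admissible, $A$ positive definite, $\dim\X=\dim\Y=m$, and
$n\ge2m$. Then
\[
\tr f(A_\X)-\tr f(A_\Y)\le
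\sum_{i=1}^m\omega(\lambda_{n+1-i},\lambda_i,\theta_i).
\]
\end{theorem}

\begin{proof}
Put $a_i=\lambda_{n+1-i}$ and $b_i=\lambda_i$. The integral in \eqref{e.q} is
a limit of finite sums, uniformly on compact subsets of $(0,\infty)$. So by
continuity we may assume that $\nu$ has finite support, that $a_m<b_m$, and
that $\pi/2>\theta_1>\dots>\theta_m>0$.

We build a penalty for the angles. Let $a(\theta)$ and $b(\theta)$ be
continuous monotone functions with $a(\theta_i)=a_i$ and $b(\theta_i)=b_i$,
constant for $\theta\le\theta_m$ and for $\theta\ge\theta_1$. Let $\hat\theta$
be the point of $[\theta_m,\theta_1]$ nearest to $\theta$. Define $\psi$ and
$t$ on $[0,\pi/2)$ by $\psi(0)=t(0)=0$ and
\[
\psi'(\theta)=\omega_\theta(a(\theta),b(\theta),\theta)\,
\frac{\tan^2\theta}{\tan^2\hat\theta},\qquad
t(\theta)=\tfrac12\psi'(\theta)\tan\theta .
\]
By Lemma~\ref{l.omega}(i), $t$ is continuous and strictly increasing. It is
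$O(\theta^3)$ near $0$. Near $\pi/2$ it exceeds a positive multiple of
$\tan^2\theta$, so $\psi\to\infty$ there. The same lemma shows that
$\omega_\theta(a_i,b_i,\theta)-\psi'(\theta)$ is nonnegative for
$\theta<\theta_i$ and nonpositive for $\theta>\theta_i$. Hence
\begin{equation}\label{e.dual}
\omega(a_i,b_i,\theta)-\psi(\theta)\le
\omega(a_i,b_i,\theta_i)-\psi(\theta_i),\qquad 0\le\theta<\pi/2 .
\end{equation}

On pairs of $m$-dimensional subspaces, the function
\[
\mathcal F(\X',\Y')=\tr f(A_{\X'})-\tr f(A_{\Y'})
-\sum_{k=1}^m\psi(\theta_k(\X',\Y'))
\]
attains its maximum at a pair with angles $\vartheta_k<\pi/2$. Choose
orthonormal bases $X,Y$ of this pair with $X^*Y=C=\diag(\cos\vartheta_k)$. Put
$A_X=X^*AX$, $A_Y=Y^*AY$, $E=X^*AY$, and define $V,V',T$ as in
Lemma~\ref{l.split}.

As a function of $\cos^2\theta$, the penalty $\psi$ is continuously
differentiable on $(0,1]$. Its derivative is $-t(\theta)/\sin^2\theta$, read
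as $0$ at $\theta=0$. So the last term of $\mathcal F$ is the trace of a $C^1$
function of $X^*YY^*X$. With $\Xi=\diag(t_k/\sin^2\vartheta_k)$, the
conditions for a critical point are
\[
(I-XX^*)(AXV^{-1}+YC\Xi)=0,\qquad (I-YY^*)(AY(V')^{-1}-XC\Xi)=0 .
\]
Multiply them on the left by $Y^*$ and $X^*$, respectively. Since
$(I-C^2)\Xi=T$, we get $E^*=C(A_X-TV)$ and $E=C(A_Y+TV')$. Together these give
\eqref{e.crit}.

By Lemma~\ref{l.split}, one unitary change of both bases makes $A_X$, $A_Y$
and $C$ diagonal, and then $E$ is diagonal too. The spaces
$\operatorname{span}\{x_k,y_k\}$, spanned by the $k$th columns of $X$ and $Y$,
are therefore mutually orthogonal, and the compression of $A$ to their sum is
block diagonal. Let $a_k'\le b_k'$ be the smallest and largest eigenvalues of
the $k$th block. By interlacing, the $i$th largest of the $b_k'$ is at most
$b_i$, and the $i$th smallest of the $a_k'$ is at least $a_i$. This remains
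true if we replace $b_k'$ by $\max\{b_k',\mu\}$ and $a_k'$ by
$\min\{a_k',\mu\}$, where $a_m\le\mu\le b_m$.

Number the blocks so that $\vartheta_1\ge\dots\ge\vartheta_m$. Then
\eqref{e.plane} and Lemmas \ref{l.omega}(ii) and \ref{l.lorentz} give
\[
\mathcal F(\X,\Y)\le\max\mathcal F
\le\sum_k\big\{\omega(a_k',b_k',\vartheta_k)-\psi(\vartheta_k)\big\}
\le\sum_i\big\{\omega(a_i,b_i,\vartheta_i)-\psi(\vartheta_i)\big\}.
\]
Apply \eqref{e.dual} to the last sum and add $\sum_i\psi(\theta_i)$ to both
sides.
\end{proof}

\section{Majorization for Functions of Ritz Values}\label{s.main}

We can now prove the main result.

\begin{theorem}\label{t.main}
Let $f$ be admissible, and let $A$ be positive definite with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$. Let $\X$ and $\Y$ be $m$-dimensional
subspaces with principal angles $\theta_1\ge\dots\ge\theta_m$, and put
$r=\min\{m,n-m\}$. Then
\[
|f(\Lambda(A_\X))-f(\Lambda(A_\Y))|\prec_w
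\big[\omega(\lambda_{n+1-i},\lambda_i,\theta_i)\big]_{i=1}^r .
\]
For every such $A$ and $m$, and any
$\pi/2\ge\theta_1\ge\dots\ge\theta_r\ge0$, there is a pair of subspaces with
these angles for which the two sides have equal sums.
\end{theorem}

\begin{proof}
If $n<2m$, replace $A$ with $A\oplus\lambda_mI_{2m-n}$. The $r$ largest and
the $r$ smallest eigenvalues do not change, and the new entries of the bound
vanish because $\theta_i=0$ for $i>r$. So let $n\ge2m$. By continuity we may
assume that $\theta_1<\pi/2$. Put $\alpha=\Lambda(A_\X)$ and
$\beta=\Lambda(A_\Y)$. Passing to the pair in \eqref{e.maxmin} keeps the
angles and decreases no entry on the left side. So we may also assume that
$\alpha\ge\beta$.

Fix $i_1<\dots<i_k$. Let $\mathcal V_j\subset\X$ be spanned by the Ritz
vectors for $\alpha_1,\dots,\alpha_{i_j}$. Let $\mathcal W_j\subset\X$ be the
preimage, under the bijection $P_\Y|_\X$, of the span of the Ritz vectors for
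$\beta_{i_j},\dots,\beta_m$. Let $\X_0$ be the subspace given by
Lemma~\ref{l.wielandt}, and put $\Y_0=P_\Y\X_0$. We have
$\dim(\X_0\cap\mathcal V_j)\ge j$ and
$\dim(\Y_0\cap P_\Y\mathcal W_j)\ge k-j+1$. By the min-max principle, the
$j$th Ritz value of $\X_0$ is at least $\alpha_{i_j}$, and that of $\Y_0$ is
at most $\beta_{i_j}$.

On $\X_0$ the projectors $P_{\Y_0}$ and $P_\Y$ agree. Hence
$\sin\Theta(\X_0,\Y_0)$ is the vector of singular values of
$(I-P_\Y)|_{\X_0}$, and $\theta_j(\X_0,\Y_0)\le\theta_j$ for $j\le k$.
Theorem~\ref{t.trace} now gives
\[
\sum_{j=1}^k\big(f(\alpha_{i_j})-f(\beta_{i_j})\big)
\le\tr f(A_{\X_0})-\tr f(A_{\Y_0})
\le\sum_{j=1}^k\omega(\lambda_{n+1-j},\lambda_j,\theta_j),
\]
which is the majorization.

For the last claim, fix an orthonormal eigenbasis of the original $A$. For
$i\le r$, take unit vectors $x_i,y_i$ at the angle $\theta_i$ in the plane of
the eigenvectors with numbers $i$ and $n+1-i$, such that
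$f((x_i,Ax_i))-f((y_i,Ay_i))=\omega(\lambda_{n+1-i},\lambda_i,\theta_i)$. Let
$\X$ and $\Y$ be spanned by the $x_i$ and the $y_i$, respectively. If $m>r$,
add the remaining $n-2r=m-r$ eigenvectors to both. Then
$\tr f(A_\X)-\tr f(A_\Y)$ equals the sum of the entries of the bound.
\end{proof}

\begin{remark}
The same construction with only the first $k$ planes shows that each partial
sum of the bound is attained by $k$-dimensional subspaces with the angles
$\theta_1,\dots,\theta_k$. Also, as in \cite{KA06,KA10}, the theorem may be
applied to $A_{\X+\Y}$ in place of $A$, which can only lower the bound.
\end{remark}

The bound \eqref{e.main} makes sense for every continuous increasing $f$. For
powers we can say exactly when it is true.

\begin{theorem}\label{t.powers}
Let $p\in\mathbb R$ and $f=f_p$. Then \eqref{e.main} holds for all positive
definite $A$ and all pairs of subspaces of equal dimension if and only if
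$0\le p\le1/2$ or $p=1$. For every other $p$ it fails with $n=4$ and $m=2$.
\end{theorem}

\begin{proof}
The listed powers are admissible. Conversely, suppose that \eqref{e.main}
holds for $m=2$ and all $A=\diag(a_1,a_2,b_2,b_1)$ with $0<a_1<a_2<b_2<b_1$.
Take direct sums of two extremal planar pairs, with the eigenvalues or the
angles matched in the other order. This gives
\begin{align}
\omega(a_1,b_2,\theta)+\omega(a_2,b_1,\theta)&\le
\omega(a_1,b_1,\theta)+\omega(a_2,b_2,\theta),\label{e.s1}\\
\omega(a_1,b_1,\theta)+\omega(a_2,b_2,\pi/2)&\le
\omega(a_1,b_1,\pi/2)+\omega(a_2,b_2,\theta).\label{e.s2}
\end{align}

Here $h(z)=z^{1-p}$. As $\epsilon\to0$, the difference
$\omega(a,b,\pi/2)-\omega(a,b,\pi/2-\epsilon)$ equals
\[
(b-a)\min_{0\le\phi\le\epsilon}
\Big\{\frac{\phi^2}{h(a)}+\frac{(\epsilon-\phi)^2}{h(b)}\Big\}+o(\epsilon^2)
=\frac{(b-a)\,\epsilon^2}{h(a)+h(b)}+o(\epsilon^2).
\]
So \eqref{e.s2} implies
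\[
\frac{b_2-a_2}{h(a_2)+h(b_2)}\le\frac{b_1-a_1}{h(a_1)+h(b_1)} .
\]
This is false for $p>1$ as $a_1\to0$, and for $p<0$ as $b_1\to\infty$.

Finally, let $1/2<p<1$. As $\theta\to0$, the quotient
$\omega(a,b,\theta)/(2\theta)$ tends to
$k(a,b)=\max_z z^{p-1}\sqrt{(z-a)(b-z)}$. So \eqref{e.s1} implies
\[
0<k(a_1,b_2)-k(a_2,b_2)\le k(0,b_1)-k(a_2,b_1).
\]
The maximum $k(0,b_1)=k(0,1)\,b_1^p$ is attained at $z=cb_1$, where
$c=1-1/(2p)>0$. For large $b_1$, the same $z$ shows that
$k(a_2,b_1)\ge k(0,b_1)\sqrt{1-a_2/(cb_1)}$. The right side of the last
display is therefore $O(b_1^{p-1})$, a contradiction as $b_1\to\infty$.
\end{proof}

\section{Applications to Singular Values, Angles, and Relative Changes}
\label{s.appl}

Throughout this section $\dim\X=\dim\Y=m$, $r=\min\{m,n-m\}$, and
$\theta_1\ge\dots\ge\theta_m$ are the angles between $\X$ and $\Y$. For a
linear map $B$ between inner product spaces, $S(B)=\Lambda((B^*B)^{1/2})$, so
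the length of $S(B)$ is the dimension of the domain.

\begin{corollary}\label{c.sv}
The bound \eqref{e.conj} holds for every Hermitian $A$. The bound \eqref{e.sv}
holds for every linear map $B$ from $\HH$ to an inner product space.
\end{corollary}

\begin{proof}
Use Theorem~\ref{t.main} and \eqref{e.affine}. For the first bound take
$f(z)=z$ and shift $A$ to make it positive definite. For the second take
$f(z)=\sqrt z$ and $A=B^*B+\epsilon I$, and let $\epsilon\to0$.
\end{proof}

\begin{remark}
The second bound implies the first: apply it to $B=(A+cI)^{1/2}$, multiply by
$2\sqrt c$, and let $c\to\infty$. In the other direction, \eqref{e.conj}
applied to $B^*B$ controls only differences of squares. For singular values
near zero, that gives a bound of order $\sqrt{\theta_1}$, whereas \eqref{e.sv}
is of order $\theta_1$.
\end{remark}

Taking projectors for $B$, we improve the sine and cosine bounds of
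\cite[Sect.~3]{KA06}, in which all the factors in front of $\sin\theta_i$ are
equal to one.

\begin{corollary}
Let $\Z$ be any subspace and $d=\dim(\X+\Y)$. Let
$\phi_1\ge\dots\ge\phi_d$ be the entries of $\Theta(\X+\Y,\Z)$, completed by
entries $\pi/2$ if $\dim\Z<d$. Then
\begin{align*}
|\cos\Theta(\X,\Z)-\cos\Theta(\Y,\Z)|&\prec_w
\big[(\cos\phi_{d+1-i}-\cos\phi_i)\sin\theta_i\big]_{i=1}^{d-m},\\
|\sin\Theta(\X,\Z)-\sin\Theta(\Y,\Z)|&\prec_w
\big[(\sin\phi_i-\sin\phi_{d+1-i})\sin\theta_i\big]_{i=1}^{d-m}.
\end{align*}
\end{corollary}

\begin{proof}
The singular values of $P_\Z$ restricted to a subspace are the cosines of its
angles with $\Z$, completed by zeros. Those of $I-P_\Z$ are the sines,
completed by ones. Apply \eqref{e.sv} to these two maps on the space $\X+\Y$.
The added entries are the same for $\X$ and $\Y$, so they cancel.
\end{proof}

\begin{corollary}
If $A$ is positive definite, then
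\[
|\log\Lambda(A_\X)-\log\Lambda(A_\Y)|\prec_w
\bigg[2\arsinh\bigg(\frac{\lambda_i-\lambda_{n+1-i}}
{2\sqrt{\lambda_i\lambda_{n+1-i}}}\,\sin\theta_i\bigg)\bigg]_{i=1}^r ,
\]
and \eqref{e.rel} holds. The sum of the entries on the right is the maximum of
$\log(\det A_\X/\det A_\Y)$ over all pairs of subspaces with the given angles.
\end{corollary}

\begin{proof}
Use Theorem~\ref{t.main} with $f=\log$, formula \eqref{e.log}, and the
extremal pair built in the proof of that theorem. The increasing convex
function $2\sinh(x/2)$, $x\ge0$, preserves weak majorization and gives
\eqref{e.rel}.
\end{proof}

\section*{Conclusions}

For a positive definite operator and an admissible function $f$, the largest
total change in $f$ of the Ritz values occurs in a direct sum of planes. The
$i$th plane combines the $i$th largest eigenvalue, the $i$th smallest
eigenvalue and the $i$th largest angle, and the planar maxima weakly majorize
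the whole vector of changes. Absolute changes, relative changes, and changes
in singular values and in the sines and cosines of principal angles are all
instances. Among powers, admissibility is also necessary. We have not
determined all the functions $f$ for which \eqref{e.main} holds.

\end{document}
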